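# The safe radius of a modified Newton method: the single-input Riccati case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Homeier's modified Newton method converges cubically in some neighborhood of a regular root. For the discrete-time algebraic Riccati equation it is known as midpoint policy iteration. We determine, up to absolute constants, how close to optimal the initial feedback must be in the worst case, for stabilizable systems with $n$ states, one input and a positive definite cost. Suppose that the initial feedback is stabilizing and that its cost, from every state, is at most $1+c/n$ times the optimal cost. Then all iterates yield stabilizing feedbacks and converge to the stabilizing solution. No condition number enters this bound. Conversely, for all large $n$ we construct an example in which the initial cost is at most $1+C/n$ times the optimal cost and one step destroys stability. The Newton method needs no restriction of this kind.

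*MSC:* 65H10; 15A24; 49N10

*Keywords:* Newton method; Midpoint method; Algebraic Riccati equation; Policy iteration; Radius of convergence; Hankel operator

---

Algebraic Riccati equations are among the nonlinear systems most often solved in control and filtering [8]. The Newton method suits them particularly well, since it converges from every stabilizing feedback and never loses stability [5]. Methods of higher order have also been applied, for instance to symmetric equations [4] and to equations with M-matrix structure [3]. For the discrete-time equation, Gravell, Shames and Summers [2] proposed the modified Newton method studied by Homeier [6]. They proved cubic convergence in a neighborhood of the optimal feedback. This neighborhood depends on the problem and is not quantified.

Homeier [6] observed on a system of quadratic equations that the modified method can behave better than the Newton method away from the root, and asked for an understanding of that regime. Here we find the exact order of the neighborhood in which the method is safe on all single-input Riccati equations of a given dimension.

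For a smooth vector function $F$, one step $X\mapsto X^+$ of the method is

$$N=X-F'(X)^{-1}F(X),\qquad Z=\tfrac12(X+N),\qquad X^+=X-F'(Z)^{-1}F(X). \tag{1}$$

The scheme goes back to Traub [10]. The following local result is known [6].

**Theorem 1.** *Let $F$ be smooth near a root at which $F'$ is invertible. Then the iteration (1) converges cubically to this root from all sufficiently close starting points.*

We consider a real stabilizable system $x_{t+1}=Ax_t+Bu_t$ with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R$. The cost per step is a positive definite quadratic form $q(x,u)$. For symmetric $X$ we write $X[x]=x^*Xx$, and inequalities between matrices refer to these forms. Put $R_X=q(0,1)+X[B]$. If $R_X\ne0$, completing the square in

$$H_X(x,u):=q(x,u)+X[Ax+Bu]-X[x]=F(X)[x]+R_X|u+K_Xx|^2 \tag{2}$$

defines the Riccati map $F$ and the row vector $K_X$. For any gain $J$ put $A_J=A-BJ$. Then $F'(X)Y=A_{K_X}^TYA_{K_X}-Y$.

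A gain $J$ is *stabilizing* if $A_J$ has spectral radius less than one. Its cost matrix is then given by $P_J[x]=\sum_{t\ge0}q(x_t,-Jx_t)$, where $x_t=A_J^tx$. By telescoping,

$$(P_J-Y)[x]=\sum_{t\ge0}H_Y(x_t,-Jx_t)\qquad\text{for every symmetric }Y. \tag{3}$$

We call $X$ *admissible* if $R_X>0$ and $K_X$ is stabilizing. The Newton iterate of such an $X$ is $N=P_{K_X}$.

We use the following classical facts [5,8]. The equation $F(X)=0$ has exactly one positive semidefinite solution $X_*$. It is positive definite and admissible, and we denote its data by $R_*$ and $K_*$. For every stabilizing $J$, the matrix $P_J$ is admissible, and the Newton iterates starting at $P_J$ decrease to $X_*$.

As in [2], the iteration $X_{k+1}=X_k^+$ is started at $X_0=P_J$. We call $J$ *safe* if all $X_k$ are admissible and $X_k\to X_*$. The convergence is then cubic by Theorem 1. Closeness to the root is measured by the inequality $P_J\le(1+\varepsilon)X_*$, which does not depend on coordinates or units. Our main result is the following.

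**Theorem 2.** *There are absolute constants $c,C,n_0>0$ such that the following holds for stabilizable single-input systems with $n$ states and positive definite cost.*

*(a) For every $n\ge1$ and every such problem, each stabilizing gain $J$ with $P_J\le(1+c/n)X_*$ is safe.*

*(b) For every $n\ge n_0$ there are such a problem and a stabilizing gain $J$ with $P_J\le(1+C/n)X_*$ for which $A-BK_{X_1}$ has an eigenvalue of modulus greater than one. This persists under small changes of $A,B,q$ and $J$. For another stabilizing gain obeying the same bound, $F'(X_1)$ is singular, so that the second step is undefined.*

Thus the worst-case safe radius is of exact order $1/n$. Part (a) rests on four lemmas. The example for (b) is given afterwards. From now on, $C$ denotes absolute constants that may change from line to line.

We first transfer the iteration to the unit circle, in the spirit of Wilson's treatment of spectral factorization by the Newton method [12]. Integrals and the norms $\|\cdot\|_p$ refer to normalized arc length. Let $\Pi$ be the projection that retains the Fourier modes of index $\ge0$. We regard $\Pi f$ as an analytic function of $\lambda$ in the unit disc. For a positive function $w$ on the circle define

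$$
\begin{gathered}
b=\int w,\qquad h=\Pi w,\qquad s=\frac{1+b}{1+h},\qquad \sigma=s-1,\\
m=b-\sigma-(3+b)\,\Pi|\sigma|^2,\qquad \mu=m(0),\qquad w^+=\frac{\mu\,w|s|^2}{|m|^2}.
\end{gathered}\tag{4}
$$

On the circle, $2\operatorname{Re}h=w+b$. Hence $|1+h|\ge1$ and $|\sigma|\le|h-b|$. Also $\sigma(0)=0$ and $\mu=b-(3+b)\|\sigma\|_2^2$. Substitution gives, on the circle,

$$w|s|^2=b-2\operatorname{Re}\sigma-(2+b)|\sigma|^2,\qquad 2\operatorname{Re}m-\mu=w|s|^2-|\sigma|^2, \tag{5}$$

$$2\operatorname{Re}m=\mu-1+|s|^2\,\frac{1+(2+b)w}{1+b}, \tag{6}$$

$$w^+-1=\frac{\mu|\sigma|^2-|m-\mu|^2}{|m|^2}. \tag{7}$$

Let $X$ be admissible, and abbreviate $R=R_X$, $K=K_X$. Put $v(\lambda)=\lambda(I-\lambda A_K)^{-1}B$ and $u(\lambda)=1-Kv(\lambda)$. We call $w=q(v,u)/R$ the *symbol* of $X$. Here quadratic forms are extended to Hermitian forms.

**Lemma 3.** *Let $X$ be admissible with symbol $w$. Then $Z$ is admissible, so that $X^+$ is defined. Moreover $R_N=bR$ and $R_{X^+}=\mu R$. If $\mu>0$, the zeros of $m$ in the closed disc are those of $\det(I-\lambda A_{K_{X^+}})$. If in addition there are no such zeros, then $X^+$ is admissible with symbol $w^+$.*

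**Proof.** For every gain $J$,

$$\chi_J:=u+Jv=1+(J-K)v=\frac{\det(I-\lambda A_J)}{\det(I-\lambda A_K)}. \tag{8}$$

Thus $J$ is stabilizing exactly if $\chi_J$ has no zero in the closed disc. In that case the pair $(v,u)$ belonging to $J$ is $(v,u)/\chi_J$.

Since $Av+Bu=v/\lambda$, we have $H_Y(v,u)=Rw$ on the circle for every $Y$. The function $\varphi_Y=R_Y(u+K_Yv)/R$ is affine in $Y$, and hence makes sense also if $R_Y=0$. Its value at $0$ is $R_Y/R$. Expanding $H_Y(v,u-\chi_J)$ gives

$$H_Y(v,-Jv)/R=w-2\operatorname{Re}(\bar\chi_J\varphi_Y)+\varphi_Y(0)|\chi_J|^2. \tag{9}$$

For $Y=N$ and $J=K$ the left side vanishes, so $\varphi_N=h$. Since $\varphi_X=1$, we get $\varphi_Z=(1+h)/2$. Therefore $R_Z>0$, and $L=K_Z$ has $\chi_L=1/s$ and is stabilizing.

By (1) and (2),

$$H_{X^+}(x,-Lx)=H_X(x,-Lx)-F(X)[x]=R|(L-K)x|^2. \tag{10}$$

Insert $Y=X^+$ and $J=L$ in (9) and multiply by $|s|^2$. This shows that $s\varphi_{X^+}$ satisfies the second equation in (5), so it equals $m$. Hence $\chi_{K_{X^+}}=m/(\mu s)$ if $\mu\neq0$, and the remaining assertions follow. □

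Write $\chi_*=\chi_{K_*}$. Equation (2) for $X_*$ and the mean value property give

$$w=\frac{R_*}{R}|\chi_*|^2,\qquad \int\log w=\log\frac{R_*}{R}. \tag{11}$$

Equation (6) shows how stability can be lost. Its only term that can be negative is $\mu-1$, the relative change of $R$. This term is small near the root, but it dominates wherever $|h|$ is sufficiently large. Accordingly we put

$$\eta=\|w-1\|_2,\qquad U=1+\|h\|_\infty,$$

and call an admissible $X$ *good* if $\eta U^2\le c_0$. The small absolute constant $c_0$ is fixed by the next lemma.

**Lemma 4.** *Let $X$ be admissible, and put $L=K_Z$, $d=L-K$ and $G[x]=R\sum_{t\ge0}|dA_L^tx|^2$. Then*

$$X^+=N-(3+b)G,\qquad F(N)=-\frac{(1+b)^2}{b}R\,d^Td,\qquad |R_{X^+}-R_*|\le R_N-R_*. \tag{12}$$

*If $X$ is good, then $X^+$ is admissible, and its Newton iterate satisfies $N^+\le N-G$. In this case $|m|\ge U^{-2}/8$ and $w^+\le CU^2$ on the circle.*

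**Proof.** Scaling $q$ and $X$, we may assume $R=1$. For real $(x,u)$ put $y=u+Lx$ and $\delta=dx$. Since $R_YK_Y$ is affine in $Y$, we have $(1+b)L=K+bK_N$, that is, $K_N=L+d/b$. Also $H_N$ vanishes for $u=-Kx$, which means $y=\delta$. Hence

$$H_N=by^2+2y\delta-(2+b)\delta^2.$$

Minimizing over $y$ gives the formula for $F(N)$. Setting $y=0$ and using (3) and (10), we obtain

$$P_L=N-(2+b)G,\qquad P_L=X^++G.$$

Since $P_L\ge X_*$, these equations give $-\frac12(N-X_*)\le X^+-X_*\le N-X_*$. This proves (12).

Now let $X$ be good. We have $|b-1|\le\eta$, $\|\sigma\|_2\le\eta$, $|\mu-1|\le2\eta$ and $|s|\ge1/U$. For small $c_0$, (6) therefore yields

$$\operatorname{Re}m\ge|s|^2(1+w)/8\quad\text{on the circle}.$$

So $m$ has no zero in the closed disc, and the bounds on $m$ and $w^+$ follow.

Put $Y=(N+2X^+)/3$. Then $Y\le N-2G$ by (12). For $u=-K_{X^+}x$, equations (2) and (10) give $H_{X^+}=\delta^2-\mu y^2$. With $z=y-\delta$ it follows that

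$$3H_Y=(b-2\mu)y^2+2y\delta-b\delta^2\le-z^2+C\eta(z^2+y^2).$$

Follow the trajectory of this feedback from a state $x$. It satisfies $x_{t+1}=A_Lx_t+By_t$. By (8), with the roles of $K$ and $L$ exchanged, the generating functions of $(y_t)$ and $(z_t)$ obey

$$\hat z=s\,\hat y-d(I-\lambda A_L)^{-1}x.$$

Thus $\|\hat y\|_2^2\le2U^2(\|\hat z\|_2^2+G[x])$. By (3),

$$3(N^+-Y)[x]\le-\|\hat z\|_2^2+C\eta U^2\bigl(\|\hat z\|_2^2+G[x]\bigr)\le G[x]$$

if $c_0$ is small. Hence $N^+\le N-G$. □

The next lemma brings in the dimension. It is related to the bound on a transfer function by the sum of its Hankel singular values [1].

**Lemma 5.** *Let $X$ be admissible with $N\le(1+\varepsilon)X_*$, and put $\ell=n\sqrt\varepsilon$. Then*

$$\bigl|\log w-\log(R_*/R)\bigr|\le4\pi\ell,\qquad U\le1+(1+2\pi\ell)\|w\|_\infty.$$

**Proof.** Choose state coordinates in which $X_*=I$. Drive the system from the zero state by $u_t=-Kx_t+a_t$ for finitely many steps. The sequence $u_t+K_*x_t$ is the output of the filter $\chi_*$ with input $a$. Summing (2) for $X_*$, dropping $q\ge0$ and reversing the order of the $a_t$ gives

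$$X_*\Bigl[\sum_jA_K^jBa_j\Bigr]\le R_*\|\chi_*\|_\infty^2\sum_ja_j^2=R\|w\|_\infty\sum_ja_j^2. \tag{13}$$

So each entry of $(I-\lambda A_K)^{-1}B$ has $L^2$ norm at most $R_*^{1/2}\|\chi_*\|_\infty$. In the same way, each entry of $(I-\lambda A_{K_*})^{-1}B$ has norm at most $R_*^{1/2}$.

Put $\Delta=K_*-K$. By (3),

$$R_*\|\Delta(I-\lambda A_K)^{-1}x\|_2^2=(N-X_*)[x]\le\varepsilon|x|^2.$$

So each entry of $\Delta(I-\lambda A_K)^{-1}$ has norm at most $(\varepsilon/R_*)^{1/2}$. Now

$$\chi_*'/\chi_*=\Delta(I-\lambda A_K)^{-1}\cdot(I-\lambda A_{K_*})^{-1}B$$

is a sum of $n$ products of such entries. The Cauchy–Schwarz inequality gives $\|\chi_*'/\chi_*\|_1\le\ell$. Since $\|f-f(0)\|_\infty\le2\pi\|f'\|_1$ for $f$ analytic on the closed disc, the first assertion follows from (11).

By (11), the $k$th Fourier coefficient of $w$ is $gA_K^{k-1}B$ for $k\ge1$, where $g=(R_*/R)\Delta\chi_*(A_K)$. Therefore

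$$h'=g(I-\lambda A_K)^{-1}\cdot(I-\lambda A_K)^{-1}B.$$

The sequence $(gA_K^tx)_t$ arises from $(\Delta A_K^tx)_t$ by correlation with the Taylor coefficients of $(R_*/R)\chi_*$. This operation has norm at most $(R_*/R)\|\chi_*\|_\infty$ on square summable sequences. As before we obtain $\|h'\|_1\le\ell\|w\|_\infty$. Since $h(0)=b\le\|w\|_\infty$, the second assertion follows. □

Lemmas 4 and 5 allow $U$ to be roughly squared in each step. We offset this by the cubic convergence of a smoothed symbol. For this we need a norm of Hölder type whose constants do not deteriorate as the exponent tends to zero.

For $|\lambda|<1$, let $V_\lambda(f)$ be the standard deviation of $f$ under the Poisson measure $\omega_\lambda$ on the circle. This is the quantity in Garsia's norm on BMO. We have

$$
\begin{gathered}
V_\lambda(\Pi f)\le V_\lambda(f)\le\|f\|_\infty,\qquad V_\lambda(fg)\le\|f\|_\infty V_\lambda(g)+\|g\|_\infty V_\lambda(f),\\
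(1-|\lambda|^2)\,|(\Pi f)'(\lambda)|\le\inf_{a\in\mathbb C}\int|f-a|\,d\omega_\lambda\le V_\lambda(f).
\end{gathered}\tag{14}
$$

Indeed, the analytic and antianalytic parts of $f$ are uncorrelated under $\omega_\lambda$. The product rule follows from

$$2V_\lambda(f)^2=\iint|f(\xi)-f(\xi')|^2\,d\omega_\lambda(\xi)\,d\omega_\lambda(\xi'),$$

and the last line of (14) from differentiating the Cauchy integral.

For $\tau\ge2$ put

$$[f]_\tau=\tau\sup_{|\lambda|<1}(1-|\lambda|)^{-1/\tau}V_\lambda(f),\qquad \|f\|_{(\tau)}=\|f\|_\infty+[f]_\tau.$$

This norm is submultiplicative and invariant under conjugation. Integrating the last line of (14) along radii gives

$$\|\Pi f-(\Pi f)(0)\|_\infty\le[f]_\tau,\qquad\text{and so}\qquad\|\Pi f\|_{(\tau)}\le2\|f\|_{(\tau)}. \tag{15}$$

**Lemma 6.** *There is an absolute constant $C_1\ge2$ with the following property. If $\tau\ge2$ and $\tilde w$ is real with $\|\tilde w-1\|_{(\tau)}\le1/C_1$, then*

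$$C_1\|\tilde w^+-1\|_{(\tau)}\le\bigl(C_1\|\tilde w-1\|_{(\tau)}\bigr)^3.$$

*If moreover $w$ is the symbol of a good matrix, then $\|w^+-\tilde w^+\|_2\le CU^4\|w-\tilde w\|_2$.*

**Proof.** Let $a=\|\tilde w-1\|_{(\tau)}$ be small. By (4), (15) and the Neumann series,

$$\|\tilde\sigma\|_{(\tau)}\le Ca,\qquad|\tilde\mu-1|\le Ca,\qquad\|\tilde m-\tilde\mu+\tilde\sigma\|_{(\tau)}\le Ca^2,\qquad\|1/\tilde m\|_{(\tau)}\le2.$$

The terms of second order in the numerator of (7) cancel. This gives the first assertion.

For the second, note that $b,\tilde b\in[\frac12,2]$ and $|1+h|,|1+\tilde h|\ge1$. So $\sigma$ and $\tilde\sigma$ are bounded by an absolute constant. By (4), the differences $b-\tilde b$, $\sigma-\tilde\sigma$, $m-\tilde m$ and $\mu-\tilde\mu$ all have $L^2$ norm at most $C\|w-\tilde w\|_2$. By (5), the numerator $\mu w|s|^2$ of $w^+$ is a fixed polynomial in the bounded quantities $\mu,b,\sigma,\bar\sigma$. Finally $|m|\ge U^{-2}/8$ and $|\tilde m|\ge\frac12$ imply $|m|^{-2}\le CU^4$ and

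$$\bigl||m|^{-2}-|\tilde m|^{-2}\bigr|\le CU^4|m-\tilde m|.$$

The second assertion follows. □

We also use two classical theorems (see [9]). By the theorem of M. Riesz, $\Pi$ is bounded on $L^p$ for $1<p<\infty$. By the theorem of Nehari, the *Hankel norm* of $r=\sum_{j\ge1}r_j\lambda^j$, that is, the norm of the matrix $(r_{i+j+1})_{i,j\ge0}$, is the least sup norm of a function whose Fourier coefficients of positive index are the $r_j$.

**Proof of Theorem 2(a).** Let $\varepsilon=c/n$ and $X_0=P_J\le(1+\varepsilon)X_*$. An index $k$ marks the quantities belonging to $X_k$.

*The initial symbol.* Let $K$ and $v$ belong to $X_0$. By (2), $F(X_0)=-R_0(J-K)^T(J-K)$. Therefore

$$w_0=1-|r|^2,\qquad r=(J-K)v,$$

and in particular $w_0\le1$ and $|r|\le1$. By (3),

$$R_0\sum_t|(J-K)A_K^tx|^2=(X_0-N_0)[x]\le\varepsilon X_*[x].$$

Together with (13), this shows that $r$ has Hankel norm at most $\sqrt\varepsilon$. Its Hankel matrix has rank at most $n$. Computing the Hilbert–Schmidt norm, and applying the theorems of Nehari and Riesz, we get

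$$\sum_jj\,r_j^2\le n\varepsilon=c,\qquad V_\lambda(r)\le\sqrt\varepsilon,\qquad\|w_0-1\|_p\le C(p)\,\varepsilon\quad(1\le p<\infty). \tag{16}$$

For $\tau\ge2$ put $\tilde r(\lambda)=r((1-e^{-\tau})\lambda)$ and $\tilde w_0=1-|\tilde r|^2$. The first bound in (16) gives $\|r-\tilde r\|_2^2\le ce^{-\tau}$. Poisson smoothing does not increase sup norms, so $V_\lambda(\tilde r)\le\sqrt\varepsilon$ by Nehari's theorem and (14). Also $|\tilde r'|\le\sqrt\varepsilon\,e^\tau$ on the closed disc by (14). Hence

$$V_\lambda(\tilde r)\le\sqrt\varepsilon\,\min\{1,\ e^\tau(1-|\lambda|^2)^{1/2}\}\le e^2\sqrt\varepsilon\,(1-|\lambda|^2)^{1/\tau}.$$

By (15), $\|\tilde r\|_{(\tau)}\le C\tau\sqrt\varepsilon$. Write $T=\varepsilon^{-1/2}$. For $c\le\frac14$ and an absolute constant $C_2\ge1$ we have shown

$$C_1\|\tilde w_0-1\|_{(\tau)}\le(C_2\tau/T)^2,\qquad\|w_0-\tilde w_0\|_2\le e^{-\tau/2}. \tag{17}$$

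*The induction.* We prove that every $X_k$ is good. Suppose that $X_0,\dots,X_{k-1}$ are good. By Lemma 4, $X_k$ is admissible and

$$X_*\le N_k\le\dots\le N_0\le X_0\le(1+\varepsilon)X_*.$$

By (12), $|R_j/R_*-1|\le\varepsilon$ for $j\le k$. Put $\Lambda=C_3(1+n\sqrt\varepsilon)$ with a sufficiently large absolute constant $C_3$. Lemmas 4 and 5 give $U_0\le\Lambda$ and $U_j\le\Lambda U_{j-1}^2$. Together with the first bound of Lemma 5 this yields

$$U_j\le\Lambda^{2^{j+1}-1},\qquad U_j\le e^\Lambda,\qquad|\log w_j|\le\Lambda\qquad(j\le k). \tag{18}$$

We have $T\ge c^{-1/2}$ and $\kappa:=\Lambda/T\le2C_3\sqrt c$. By taking $c$ small we can thus make $T$ as large and $\kappa$ as small as we please, uniformly in $n$ and $k$. We distinguish four cases.

*Case 1: $k=0$.* By (16) and (18), $\eta_0U_0^2\le C\varepsilon\Lambda^2=C\kappa^2\le c_0$.

*Case 2: $k=1$.* For the quantities belonging to $w_0$, equations (4) and (16) and the theorem of Riesz give

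$$\|\sigma\|_{16}\le C\varepsilon,\qquad|\mu-1|\le C\varepsilon,\qquad\|m-\mu+\sigma\|_8\le C\varepsilon^2.$$

So the numerator in (7) has $L^2$ norm at most $C\varepsilon^3$. Since $\|m-1\|_8\le C\varepsilon$, the set where $|m|<\frac12$ has measure at most $C\varepsilon^8$. On that set Lemma 4 gives $|w_1-1|\le C\Lambda^2\le C/\varepsilon$. Hence $\eta_1\le C\varepsilon^3$, and

$$\eta_1U_1^2\le C\varepsilon^3\Lambda^6=C\kappa^6\le c_0.$$

*Case 3: $2\le k\le k_*$, where $k_*$ is the largest integer with $2^{k_*}\le T^{3/4}$.* Put $c_1=1/(eC_2)$ and let $2\le\tau\le c_1T$. Apply Lemma 6 $k$ times, starting from (17). By (18), the product of the factors $CU_j^4$ over $j<k$ is at most $T^{8\cdot2^k}$. Therefore

$$\eta_k\le(C_2\tau/T)^{2\cdot3^k}+T^{8\cdot2^k}e^{-\tau/2}. \tag{19}$$

Choose $\tau=24\cdot2^k\log T$, which is allowed for large $T$. The second term becomes $T^{-4\cdot2^k}$.

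For large $T$ the first term is no greater. For $2\le k\le5$ this holds because $\tau\le C\log T$ and $2\cdot3^k>4\cdot2^k$. For $k\ge6$ it holds because $C_2\tau/T\le T^{-1/5}$ and $\frac25\,3^k\ge4\cdot2^k$. Since $U_k^2\le T^{4\cdot2^k-2}$, we obtain $\eta_kU_k^2\le2T^{-2}\le c_0$.

*Case 4: $k>k_*$.* For large $T$ we have $3^{k_*}\ge T$. So (19), applied at the index $k_*$ with $\tau=c_1T$, gives

$$\eta_{k_*}\le e^{-2T}+\exp\bigl(8T^{3/4}\log T-c_1T/2\bigr)\le e^{-c_1T/3}.$$

By (11) and Lemma 3,

$$I_j:=\int(w_j-1-\log w_j)=\frac{R_{N_j}}{R_j}-1+\log\frac{R_j}{R_*}\ \ge\ \log\frac{R_{N_j}}{R_*}.$$

By (18) and Taylor's formula, $\frac12e^{-2\Lambda}\eta_j^2\le I_j\le\frac12e^{2\Lambda}\eta_j^2$ for $j\le k$. In particular $I_{k_*}$ is small, and $R_{N_{k_*}}/R_*\le1+2I_{k_*}$.

The $N_j$ decrease, so by (12) both $R_{N_k}/R_*$ and $R_k/R_*$ are within $2I_{k_*}$ of $1$. Hence $I_k\le CI_{k_*}$ and $\eta_k\le Ce^{2\Lambda}\eta_{k_*}$. It follows that

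$$\eta_kU_k^2\le C\exp(4\kappa T-c_1T/3)\le c_0.$$

This completes the induction.

*Convergence.* We now have $X_*\le N_{k+1}\le N_k-G_k$ for all $k$. So $N_k$ converges to a positive definite matrix, and $G_k\to0$. Since $R_kd_k^Td_k\le G_k$ and $|b_k-1|\le c_0$, (12) gives $F(N_k)\to0$. The limit is therefore $X_*$. Finally $X_{k+1}=N_k-(3+b_k)G_k\to X_*$. □

We turn to the example, which shows that the restriction met in Case 1 is real. We need a point of the disc at which both parts of $m$ vanish. The imaginary part of $h$ will record the area swept out by $r$ along a radius, so many turns of $r$ make $|h|$ large and $\operatorname{Re}m$ negative. The imaginary part of $m$ will record the area swept out by $\sigma$, which we adjust beforehand.

**Proof of Theorem 2(b).** *The paths.* Let $\Gamma:[0,1]\to\mathbb C$ be a Lipschitz parametrization of the following loop. It runs along the real axis from $0$ to $\frac1{16}$, and four times counterclockwise around the circle of that radius about $0$. It continues to $\frac18$, runs once clockwise around the circle of that radius, and returns to $0$.

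Then $\psi(a)=-\int_0^a\bar\Gamma\,d\Gamma$ is a closed curve. Apart from one retraced segment, it runs once around the rectangle with real parts in $[-\frac1{128},-\frac1{512}]$ and imaginary parts in $[-\frac\pi{32},0]$. Its Möbius image $\sigma_\infty=2/(2+\psi)-1$ therefore encloses a nonzero area, and

$$\alpha:=-4\operatorname{Im}\int_0^1\bar\sigma_\infty\,d\sigma_\infty\ne0.$$

Extend $\Gamma$ periodically. For a positive integer $\nu$ and $t\in[-1,1]$ put

$$
\gamma_t(a)=\begin{cases}\operatorname{Re}\Gamma(a)+it\operatorname{Im}\Gamma(a),&0\le a\le\nu,\\[2pt] (e^{i(a-\nu)}-1)/16,&a\ge\nu.\end{cases}
$$

These paths are bounded by $\frac18$ and have a common Lipschitz constant. Below, $\nu$ will be fixed first, and then a parameter $\vartheta>0$ will be taken sufficiently small. All $O$-constants are independent of $t$, $\nu$ and $\vartheta$.

*The rational function.* Let $D=\lceil2400/\vartheta^2\rceil$, and define

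$$\zeta=\frac{1+i\lambda}{1-i\lambda},\qquad f_j=\frac1{1+e^j\zeta},\qquad p=\sum_{j=1}^D\beta_jf_j,\qquad\beta_j=\gamma_t(j\vartheta)-\gamma_t((j-1)\vartheta).$$

Put

$$r(\lambda)=p(\lambda)+\overline{p(\bar\lambda)}+a_0+a_1\lambda,$$

with real $a_0,a_1$ chosen so that $r(0)=0$ and $r'(0)=\vartheta$. This is a real rational function of degree at most $2D+1$ with no pole in the closed disc.

In the closed disc $\operatorname{Re}\zeta\ge0$. Writing $|\zeta|=e^{-y}$, we have

$$|f_j-1|\le e^{-|j-y|}\quad(j\le y),\qquad|f_j|\le e^{-|j-y|}\quad(j>y).$$

Since $\beta_j=O(\vartheta)$, the value of $p$ differs by $O(\vartheta)$ from $\gamma_t(\vartheta y')$, where $y'$ is the point of $[0,D]$ nearest to $y$.

The same bounds give $\sum_j\beta_j(f_j-\bar f_j)=O(\vartheta)$ on the circle. This function has the same Fourier coefficients of positive index as $p$. Hence $a_0,a_1=O(\vartheta)$, and $r$ has Hankel norm $O(\vartheta)$. For small $\vartheta$,

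$$\|r\|_\infty\le\tfrac13,\qquad V_\lambda(r)=O(\vartheta),\qquad\vartheta\le\|r\|_2=O(\vartheta).$$

We parametrize the radius from $0$ to $i$ by $\lambda=i\tanh(y/2)$, so that $\zeta=e^{-y}$. On this radius we write functions in terms of $y$, and a dot denotes $d/dy$. Since $|\zeta(\bar\lambda)|=1/|\zeta(\lambda)|$,

$$r(y)=\gamma_t(\vartheta y)+O(\vartheta)\qquad(0\le y\le D). \tag{20}$$

*A zero of $m$.* Form the quantities (4) for $w=1-|r|^2$. Then $\vartheta^2\le1-b\le1-\mu=O(\vartheta^2)$, and $V_\lambda(h)=O(\vartheta)$ by (14). From $|s(\xi)-s(\lambda)|\le|s(\lambda)|\,|h(\xi)-h(\lambda)|$ we get $V_\lambda(s)=O(\vartheta|s(\lambda)|)$. The Poisson integral of $|s|^2$ is $|s(\lambda)|^2+V_\lambda(s)^2$. Thus (6) gives, throughout the disc,

$$\tfrac12|s|^2-C\vartheta^2\le2\operatorname{Re}m\le8|s|^2-\vartheta^2. \tag{21}$$

For bounded analytic $f$, apply the last line of (14) to $|f-f(\lambda)|^2$. This gives

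$$(1-|\lambda|^2)\,\bigl|(\Pi|f|^2)'(\lambda)-\overline{f(\lambda)}f'(\lambda)\bigr|\le V_\lambda(f)^2.$$

We use this for $f=r$ and $f=\sigma$, and note that $|d\lambda/dy|=(1-|\lambda|^2)/2$. The result is

$$\dot h=-\bar r\dot r+O(\vartheta^2),\qquad\dot m=-\dot\sigma-(3+b)\bar\sigma\dot\sigma+O(\vartheta^2|s|^2). \tag{22}$$

Here $\dot r$ and $\dot h$ are $O(\vartheta)$, and $\dot\sigma=-s^2\dot h/(1+b)$. In particular $\dot m=O(\vartheta|s|^2)$. From (20), (22) and an integration by parts,

$$h(y')-h(y)=-\int_{\vartheta y}^{\vartheta y'}\bar\gamma_t\,d\gamma_t+O\bigl(\vartheta+\vartheta^2(y'-y)\bigr)\qquad(0\le y\le y'\le D). \tag{23}$$

Put $y_1=\nu/\vartheta$, and consider first $0\le y\le y_1$. By (23), $|h(y_1)|\le C\nu$. So (21) gives, for small $\vartheta$ and all $t$,

$$\operatorname{Re}m(y_1)>0. \tag{24}$$

For $t=1$, (23) gives $\sigma(y)=\sigma_\infty(\vartheta y)+O(\nu\vartheta)$ on this interval. For $t=-1$ the same holds with $\bar\sigma_\infty$. Integrating (22), again by parts, and using $\operatorname{Im}m(0)=0$, we find

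$$\operatorname{Im}m(y_1)=\pm\nu\alpha+O(\nu^2\vartheta)\qquad(t=\pm1). \tag{25}$$

Next let $y_1\le y\le y'\le D$. The integral in (23) is now $i\vartheta(y'-y)/256+O(1)$. Hence, for small $\vartheta$,

$$|h(y')-h(y)|\ge\vartheta(y'-y)/300-C. \tag{26}$$

For $M\ge1$, the set of $y\in[y_1,D]$ with $|1+h(y)|\le M$ thus has diameter at most $CM/\vartheta$. Summing over $M=1,2,4,\dots$ gives $\int_{y_1}^D\vartheta|s|^2dy\le C$. So $|m(y)-m(y_1)|\le C_4$ on $[y_1,D]$, with an absolute constant $C_4$.

We now fix $\nu$ with $\nu|\alpha|>C_4+1$. By (25), for small $\vartheta$ and $t=\pm1$, the function $\operatorname{Im}m$ has the sign of $\pm\alpha$ on all of $[y_1,D]$.

Finally, (26) gives $|1+h(D)|\ge8/\vartheta-C\nu\ge6/\vartheta$ for small $\vartheta$. Hence $|s(D)|\le\vartheta/3$, and by (21),

$$\operatorname{Re}m(D)<0\qquad\text{for all }t. \tag{27}$$

The value of $m$ depends continuously on $(t,y)\in[-1,1]\times[y_1,D]$. By (24) and (27), its real part has opposite signs on one pair of opposite sides of this rectangle. Its imaginary part has opposite signs on the other pair. By the Poincaré–Miranda theorem [7], a continuous function with these properties has a zero in the rectangle. We fix the corresponding $t$. Then $\mu>0$, and $m$ has a zero in the open disc.

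*The control problem.* Take a real minimal realization $r(\lambda)=\lambda g(I-\lambda A)^{-1}B$. Its dimension is at most $2D+1$, and $A$ has spectral radius less than one. Choose coordinates in which the controllability Gramian is $I$. Then $AA^T+BB^T=I$, and so

$$|Ax+Bu|^2\le|x|^2+u^2.$$

The bound on the Hankel norm becomes $\sum_j|gA^jx|^2\le C\vartheta^2|x|^2$.

We use an available storage function in the sense of Willems [11]. For small $\delta>0$ let

$$S[x]=\sup\sum_{j\ge0}\bigl(|gx_j|^2+\delta|x_j|^2-\tfrac14u_j^2\bigr),$$

where $x_0=x$ and the supremum is over square summable inputs. Split the trajectory into its free and forced parts. Since $2\|r\|_\infty^2\le\frac29<\frac14$, the sum is uniformly concave in the input for sufficiently small $\delta$, and it is at most twice its value for zero input. So $S$ is a quadratic form, and $0\le S\le C\vartheta^2I$ for small $\delta$. By its definition,

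$$S[x]\ge|gx|^2+\delta|x|^2-\tfrac14u^2+S[Ax+Bu].$$

Put

$$X_0=\tfrac12I+S,\qquad q(x,u)=u^2-|gx|^2+X_0[x]-X_0[Ax+Bu].$$

Then

$$q(x,u)\ge\delta|x|^2+\tfrac34u^2+\tfrac12\bigl(|x|^2-|Ax+Bu|^2\bigr)\ge\delta|x|^2+\tfrac14u^2.$$

So $q$ is positive definite. Summing the first inequality along an optimal trajectory gives $X_*\ge\frac12I$. Hence $X_0\le(1+C\vartheta^2)X_*$.

By construction, $H_{X_0}(x,u)=u^2-|gx|^2$. Thus $R_{X_0}=1$ and $K_{X_0}=0$, and $X_0$ is admissible with symbol $1-|r|^2$. The gain $J=g$ has $\chi_J=1+r$, so it is stabilizing, and $P_J=X_0$ by (3). By Lemma 3, $A-BK_{X_1}$ has an eigenvalue of modulus greater than one.

For large $n$ take $\vartheta^2=5000/n$. Then $2D+1\le n$. We fill up the dimension with decoupled states that have zero dynamics and unit cost. After enlarging $C$, the bound $P_J\le(1+C/n)X_*$ holds strictly. Both this bound and the instability then persist under small perturbations.

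*A singular Jacobian.* Let $J'$ lie on the segment from $J$ to $K_{P_J}$. By (2), $H_{P_J}(x,-J'x)\le0$. So $P_J$ is a strict Lyapunov function for $A_{J'}$, and $P_{J'}\le P_J$ by (3). Repeating this along the Newton iteration joins $J$ to $K_*$ by a path of stabilizing gains whose cost matrices are at most $X_0$.

Start the modified method from the gains on this path. By Lemma 3, $X_1$ is defined and varies continuously. By (12), $R_{X_1}>0$ for large $n$. The spectral radius of $A_1=A-BK_{X_1}$ is greater than one at one end of the path and less than one at the other. So somewhere $A_1^T$ has an eigenvector $\xi$ whose eigenvalue has modulus one. There $F'(X_1)$ annihilates the nonzero symmetric matrix $\operatorname{Re}(\xi\xi^*)$. □

Theorem 2 shows how far the local statement of Theorem 1 can be strengthened for these equations. The neighborhood can be chosen independently of the stability margins, of the degree of controllability and of the conditioning of the cost. It cannot be chosen independently of the dimension. In particular, no fixed relative accuracy of the initial feedback makes the modified method as reliable as the Newton method on all single-input problems.

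These are worst-case statements. The example has poles exponentially close to the unit circle, and the constants have not been optimized. We make no claim about the limit of the iterates once stability has been lost. Part (b) carries over to any number of inputs by adding inputs that do not act on the state. Part (a) has been proved for one input only, and its dependence on the number of inputs is not determined here.
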